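# Random Signs in Place of Random Roundoff: Error Bounds for Sequential Summation Under Round to Nearest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the forward error of sequential summation in binary floating point arithmetic with unit roundoff $u$, round to nearest, ties to even, and no overflow. We use no probabilistic model for the roundoff errors. Instead, the $n$ summands have arbitrary magnitudes and independent fair signs.

Suppose that the magnitudes also arrive in random order, as they do for independent samples from any symmetric distribution. Then with probability at least $1-\delta$ the error is at most $C\ln(2/\delta)\sqrt n\,u\|x\|_2$. The constant $C$ is absolute, and the bound holds for every $n$ and every precision.

If the order of the magnitudes is prescribed, this bound is false. For $n\le 1/(8u)$, the worst-case expected error is then $\min\{n,\sqrt{n\log_2(1/u)}\}\,n^{o(1)}u\|x\|_2$, uniformly in the precision.

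**AMS subject classifications.** 65G50, 60G09, 60G42, 60G50

## 1. Introduction

**Background.** Rhyne [15] models the roundoff errors in a sequential sum as zero-mean random variables and derives two bounds with failure probability $\delta$. To first order in $u$, both bound the absolute error by at most

$$\lambda\sqrt n\,u\|x\|_1,\qquad \lambda=\sqrt{2\ln(2/\delta)}. \tag{1.1}$$

In his experiments the bounds hold for normally distributed data, while one of them fails for positive data in low precision. The experiments use deterministic rounding, so their only randomness lies in the data. This suggests a question: *are random signs enough to make such a bound a theorem about round to nearest?* We show that random signs in a random order are enough, and that random signs alone are not quite enough.

**Other Work.** Bounds of type (1.1) under models for roundoff are due to Higham and Mary [9] and Ipsen and Zhou [11]. For independent zero-mean data with $|x_k|\le C_x$, Higham and Mary [10] obtain a sharper first-order bound proportional to $C_xnu$. Hallman [7] extends it to all orders, with a factor that stays moderate while $\lambda\sqrt n\,u\lesssim1$, and Hallman and Ipsen [8] treat general summation trees. All these results assume that the roundoffs are independent or mean independent. Stochastic rounding gives mean independence [2], but round to nearest does not.

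For round to nearest, Constantinides et al. [3] compute roundoff distributions from input densities. Sheridan-Methven and Giles [17] justify a model with nearly zero-mean errors for the Euler–Maruyama scheme, and Sao et al. [16] calibrate a second-moment model empirically.

The closest work is by Jeendgar, Flint and Anzt [12], who consider fixed magnitudes with random signs. They give a recurrence that computes the mean square error of a given input. They also show that random signs do not give mean independence, by exhibiting a sum that is reflected at a power of two. Our main task is to bound this effect for all inputs.

**Contributions.** For round to nearest with ties to even, we prove the following.

1. With random signs in a random order, (1.1) holds up to an absolute constant, and $\|x\|_1$ may be replaced by $\lambda\|x\|_2$ (Theorem 5.7). For independent samples from a symmetric distribution, this gives a bound of the order in [7, 10] with no model for roundoff, no density, and no restriction on $n$ (Corollary 5.8).
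2. With random signs in a prescribed order, the same bounds hold with an extra factor $\sqrt{\log_2(1/u)}+n^{o(1)}$ (Theorem 5.7).
3. The dependence on the precision in this factor cannot be removed (Theorem 6.1 and Corollary 6.2).

To our knowledge, these are the first square root bounds for round to nearest that hold for all magnitudes. The proofs rest on the fact that an addition can be biased only if its two possible outcomes straddle a power of two. Counting these additions resembles counting the sign changes of a random walk [5], except that our walk is rounded after every step.

## 2. Floating Point Arithmetic

Let $p\ge2$ be the precision, $u=2^{-p}$, and $\mathbb F=\{m2^e: m,e\in\mathbb Z,\ |m|<2^p\}$. The map $\mathrm{fl}$ rounds to the nearest element of $\mathbb F$, with ties to even. It is odd and nondecreasing, and $|\mathrm{fl}(v)-v|\le u|v|$. For sums of floating point numbers, this agrees with IEEE arithmetic with gradual underflow unless an overflow occurs.

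Let $\mathrm{rd}$ round to the nearest integer, with ties to even. It is odd and commutes with shifts by even integers, so

$$\mathrm{rd}(2y-v)=2y-\mathrm{rd}(v),\qquad y\in\mathbb Z,\ v\in\mathbb R. \tag{2.1}$$

If $w$ is a power of two, then $\mathrm{fl}(v)=2uw\,\mathrm{rd}(v/(2uw))$ on each of the *binades* $\pm[w,2w]$. To describe the change of spacing at $w$, define

$$\rho(v)=\begin{cases}\mathrm{rd}(v),&v\le0,\\ 2\,\mathrm{rd}(v/2),&v\ge0.\end{cases}$$

The map $\rho$ rounds to the nearest point of $\mathbb G=\{\dots,-2,-1,0,2,4,\dots\}$, and

$$\mathrm{fl}(w+uwv)=w+uw\,\rho(v)\qquad\text{if } w+uwv\in[w/2,2w]. \tag{2.2}$$

## 3. Deterministic Bounds

We first collect facts that hold for every choice of signs.

**Assumptions.** The summands are $x_k=\epsilon_ka_k$ with $\epsilon_k=\pm1$ and $a_k\ge0$. The upper bounds allow real $a_k$, so they also cover the exact products in a fused multiply-add. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

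*Table 3.1: Sums, errors, and the two parts of a step.*

| Construction | Meaning |
|---|---|
| $z_k=x_1+\dots+x_k$ | exact sum |
| $\hat z_0=0,\quad \hat z_k=\mathrm{fl}(\hat z_{k-1}+x_k)$ | computed sum |
| $M_k=\hat z_k-z_k$ | error |
| $y_k^\pm=\mathrm{fl}(\hat z_{k-1}\pm a_k)$ | possible outcomes of step $k$ |
| $b_k=\frac12(y_k^++y_k^-)-\hat z_{k-1}$ | bias |
| $d_k=\frac12(y_k^+-y_k^-)$ | effective magnitude |

Step $k$ is *biased* if $b_k\ne0$. Neither $b_k$ nor $d_k$ depends on $\epsilon_k$, and

$$\hat z_k-\hat z_{k-1}=\epsilon_kd_k+b_k,\qquad M_k=\sum_{j\le k}\epsilon_j(d_j-a_j)+\sum_{j\le k}b_j. \tag{3.1}$$

Since $\hat z_{k-1}\in\mathbb F$, the roundoff in either outcome is at most $a_k$. Therefore

$$|b_k|,\ |d_k-a_k|\le\min\{a_k,\ u(|\hat z_{k-1}|+a_k)\},\qquad |\hat z_k-\hat z_{k-1}|\le2a_k. \tag{3.2}$$

We write $D_k=\sum_{j\le k}\epsilon_jd_j$, $D_k^*=\max_{j\le k}|D_j|$, and $a_k^*=\max_{j\le k}a_j$.

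**Lemma 3.1.** *If $\hat z_{k-1}-a_k$ and $\hat z_{k-1}+a_k$ lie in one binade, then $b_k=0$. Moreover,*

$$\max_{k\le n}|\hat z_k|\le\min\{2\|x\|_1,\ 8D_n^*+16a_n^*\}.$$

*Proof.* The first claim follows from (2.1), and the bound $2\|x\|_1$ follows from (3.2).

For the other bound, assume by symmetry that the maximum is attained at a positive value. Choose a power of two $w$ such that this value lies in $[2w,4w)$, and put $a=a_n^*$. It suffices to show $w\le2D_n^*+4a$, so assume $w>4a$.

Let $l$ be the first index with $\hat z_l>2w-a$, and $j$ the last index before $l$ with $\hat z_j<w+a$. Steps $j+2,\dots,l$ start in $[w+a,2w-a]$, so they are unbiased. Also $\hat z_{j+1}<w+3a$. Hence $D_l-D_{j+1}=\hat z_l-\hat z_{j+1}>w-4a$. ∎

By (2.2), near a power of two the computed sum is a rescaled *two-grid walk*

$$Y_0\in\mathbb G,\qquad Y_k=\rho(Y_{k-1}+\epsilon_ka_k).$$

For this walk we define $y_k^\pm,b_k,d_k,D_k$ in the same way, with $\rho$ in place of $\mathrm{fl}$. Its error is $E_k=Y_k-Y_0-z_k$, and $N_t$ denotes the number of biased steps among the first $t$. The analogue of (3.1) holds, and

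$$|b_k|,\ |d_k-a_k|\le\min\{a_k,1\},\qquad |Y_k-Y_{k-1}|\le2a_k,\qquad |E_k|\le k. \tag{3.3}$$

**Lemma 3.2.** *Every biased step of the two-grid walk is of one of two types:*

1. *$Y_{k-1}\le0$ and $\mathrm{rd}(Y_{k-1}+a_k)\ge1$;*
2. *$Y_{k-1}>0$ and $y_k^-\le-1$.*

*In both cases $|Y_{k-1}|<a_k$. Furthermore, $|Y_t-Y_0|\le3D_t^*+4a_t^*$ for all $t$.*

*Proof.* The map $\rho$ agrees with $\mathrm{rd}$ on $(-\infty,1/2]$ and with $2\,\mathrm{rd}(\cdot/2)$ on $[-1/2,\infty)$. Suppose a step is of neither type. Then both of $Y_{k-1}\pm a_k$ lie in the first interval if $Y_{k-1}\le0$, and in the second if $Y_{k-1}>0$. So $b_k=0$ by (2.1). The inequality $|Y_{k-1}|<a_k$ is immediate for each type.

If none of the first $t$ steps is biased, then $Y_t-Y_0=D_t$. Otherwise let $f$ and $l$ be the first and last biased steps. Then $Y_{f-1}-Y_0=D_{f-1}$, $|Y_{f-1}|\le a_t^*$, $|Y_l|\le3a_t^*$, and $Y_t-Y_l=D_t-D_l$. The triangle inequality finishes the proof. ∎

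## 4. Background Information

We use Doob's $L^2$ maximal inequality and the following four results. From now on, $0<\delta<1$, $\lambda>1$ is as in (1.1), and the $\epsilon_k$ are independent fair signs.

**Lemma 4.1** (maximal Azuma–Hoeffding inequality [14])**.** *Let $X_0=0,X_1,\dots,X_n$ be a martingale with $|X_k-X_{k-1}|\le c_k$ for constants $c_k$. Then $\max_k|X_k|\le\lambda(\sum_kc_k^2)^{1/2}$ with probability at least $1-\delta$.*

**Lemma 4.2** (Sparre Andersen; see [1])**.** *Suppose the law of $(\Delta_1,\dots,\Delta_i)$ is invariant under permutations and under sign changes of individual coordinates. Let $T_l=\Delta_1+\dots+\Delta_l$ and $T_0=0$. Then*

$$\Pr\Big[T_i>\max_{0\le l<i}T_l\Big]=\Pr[T_1>0,\dots,T_i>0]\le\binom{2i}{i}4^{-i}\le i^{-1/2}.$$

**Lemma 4.3** (Erdős–Littlewood–Offord [4])**.** *Let $r\ge1$ and $\sigma>0$, and let at least $r-1$ of the constants $a_j$ be at least $\sigma/2$. Then for all $y\in\mathbb R$ and $s\ge2\sigma$,*

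$$\Pr\Big[\big|y+\sum\nolimits_j\epsilon_ja_j\big|\le s\Big]\le\frac{Cs}{\sigma\sqrt r}.$$

The next lemma is a form of Esseen's inequality [6].

**Lemma 4.4.** *Let the constants $a_j$ contain $r-1$ disjoint groups, each with Euclidean norm in $[\sigma/2,2\sigma]$. Let $X$ be a random variable with*

$$|\mathbb E\cos\xi X|\le\prod\nolimits_j|\cos\xi a_j|+\eta,\qquad 0\le\xi\le1/\sigma .$$

*Then $\Pr[|X|\le s]\le Cs/(\sigma\sqrt r)+C\eta$ for all $s\ge2\sigma$. For $X=y+\sum_j\epsilon_ja_j$ we may take $\eta=0$.*

*Proof.* The function

$$2s\int_0^{1/s}(1-s\xi)\cos(\xi v)\,d\xi=\left(\frac{\sin(v/2s)}{v/2s}\right)^2$$

is nonnegative and exceeds $1/2$ for $|v|\le s$. Hence $\Pr[|X|\le s]\le4s\int_0^{1/s}|\mathbb E\cos\xi X|\,d\xi$. For $\xi\le1/s$, the inequality $0\le\cos v\le e^{-v^2/2}$ on $[0,1]$ bounds the product by $e^{-(r-1)\xi^2\sigma^2/8}$. Integration gives the bound. The last claim follows from independence. ∎

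Given positive numbers $\sigma_1,\dots,\sigma_K$, the *rank* $r_i$ is the number of $j\le i$ with $\lfloor\log_2\sigma_j\rfloor=\lfloor\log_2\sigma_i\rfloor$. If these integer parts take at most $\ell$ values, then summing over each value separately gives

$$\sum_ir_i^{-1/2}\le2\sqrt{K\ell},\qquad\sum_ir_i^{-1}\le\ell(1+\ln K). \tag{4.1}$$

## 5. Probabilistic Bounds

We consider two kinds of data. In both, the signs are independent of the magnitudes.

- **Shuffled data:** $a_1,\dots,a_n$ is a uniformly random permutation of a fixed list.
- **Ordered data:** $a_1,\dots,a_n$ are fixed.

Let $\mathcal F_k$ be generated by the first $k$ signs and magnitudes. Given the past at a stopping time, the remaining data are of the same kind. The sums $D_k$ and $\sum_{j\le k}\epsilon_j(d_j-a_j)$ are martingales.

We first count the biased steps of the two-grid walk, and then transfer the count to the computed sum. The second part of the next lemma is a discrete version of Tanaka's formula.

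**Lemma 5.1.** *For the two-grid walk and every stopping time $T\le n$,*

$$\mathbb E\max_{k\le T}(Y_k-Y_0)^2\le C\,\mathbb E\sum_{k\le T}a_k^2 .$$

*For ordered data, $\mathbb E N_t\le C(\sum_{k\le t}a_k^2)^{1/2}$.*

*Proof.* The first bound follows from Lemma 3.2, Doob's inequality, and $0\le d_k\le2a_k$.

Let $\phi(y)=\max\{-y,0\}$, and consider $\frac12(\phi(y_k^+)+\phi(y_k^-))-\phi(Y_{k-1})$. At an unbiased step this is nonnegative by convexity. At a biased step it is at least $1/2$. Indeed, type 1 has $y_k^-\le2Y_{k-1}-1$ by (2.1), and type 2 has $\phi(Y_{k-1})=0$ and $\phi(y_k^-)\ge1$. Hence

$$\mathbb EN_t\le2\,\mathbb E[\phi(Y_t)-\phi(Y_0)]\le2\,\mathbb E|Y_t-Y_0|,$$

and the first bound applies. ∎

We need a count that does not grow with the magnitudes. For shuffled data the main obstacle is ties, whose outcome depends on the parity of the current sum.

**Lemma 5.2.** *For shuffled data and every $Y_0$, we have $\mathbb EN_t\le C\sqrt t$.*

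*Proof.* Condition on which entries of the list occupy the first $t$ positions. The data are then uniform over the $2^tt!$ signed arrangements of $t$ labeled entries.

*Step 1: escapes.* Call step $k$ an *escape* if $Y_{k-1}\le0<\mathrm{rd}(Y_{k-1}+x_k)$, and let $R$ be the number of escapes. A biased step of type 1 is an escape when $\epsilon_k=1$. A biased step of type 2 moves the walk from a positive to a negative value when $\epsilon_k=-1$, and between two such moves there is an escape. Therefore $\mathbb EN_t\le4\,\mathbb ER+2$.

*Step 2: a reflected walk.* List the $x_k$ with $Y_{k-1}\le0$ in their order, followed by the other $x_k$ in reverse order. Call the result $x_1',\dots,x_t'$. We can recover $x_1,x_2,\dots$ successively from this list, by taking from the front when the walk is nonpositive and from the back otherwise. So the rearrangement is a bijection, and $x'$ has the same law as $x$. This is an instance of predictable sampling [13].

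Define $W_0=0$ and $W_j=\min\{0,\mathrm{rd}(W_{j-1}+x_j')\}$. Call $j$ a *reflection* if $\mathrm{rd}(W_{j-1}+x_j')>0$. Let $k_1<k_2<\cdots$ be the steps of $Y$ that start at a nonpositive value.

We claim that $Y_{k_j-1}\le W_{j-1}$. This is clear for $j=1$; assume it for $j$. If $k_j$ is an escape, then $j$ is a reflection and $W_j=0$, so the claim persists. Otherwise $Y_{k_j}=\mathrm{rd}(Y_{k_j-1}+x_j')\le W_j$ and $k_{j+1}=k_j+1$, so it persists again. In particular, $R$ is at most the number of reflections.

*Step 3: runs.* Call an entry a *tie* if it lies in $\mathbb Z+\frac12$, and let $m$ be the number of ties. Cutting $x'$ after every tie gives $m$ runs that end in a tie, and a last run, possibly empty, without one.

Let $V_0=0$ and $V_j=\mathrm{rd}(V_{j-1}+x_j')$. Write $T_i$ for the value of $V$ at the end of run $i\le m$, with $T_0=0$. Each $T_i$ is even. Hence $\Delta_i=T_i-T_{i-1}$ is one fixed odd function of the entries of run $i$. Permuting the first $m$ runs, or negating one of them, preserves the law of $x'$. Thus Lemma 4.2 applies to the $\Delta_i$.

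From the end of run $l$ onward, $V-T_l$ obeys the same recursion as $V$ and starts at $0$. By monotonicity it dominates $W$. So a reflection $j$ in run $i\le m$ implies $V_j>\max_{l<i}T_l$.

Take the first such $j$, and condition on all magnitudes and on the signs up to $j$. By (2.1), reversing the later signs negates $T_i-V_j$. So $T_i\ge V_j$ with conditional probability at least $1/2$, and Lemma 4.2 gives

$$\Pr[\text{run } i\text{ contains a reflection}]\le2/\sqrt i,\qquad i\le m.$$

*Step 4: reflections within a run.* Condition on the entries of $x'$ up to the first reflection in run $i$, at which point $W=0$. Let $g$ be the number of non-ties that remain in this run.

For a non-tie $v$ and an integer $y$ we have $\mathrm{rd}(y+v)=y+\mathrm{rd}(v)$. So the reflections among these $g$ steps are the strict records of the partial sums of their rounded values. Given $g$, Lemma 4.2 bounds their expected number by $2\sqrt g$.

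For $i\le m$, either $g=0$ because the run has ended, or $m+1-i$ ties remain in the shuffled list. In both cases $g$ has conditional mean at most $t/(m+1-i)$. Including the first reflection and the closing tie, the conditional expected number of reflections in the run is at most $4\sqrt{t/(m+1-i)}$. For the last run it is at most $1+2\sqrt t$. Therefore

$$\mathbb ER\le3\sqrt t+8\sqrt t\sum_{i=1}^m\frac1{\sqrt{i(m+1-i)}}\le(3+8\pi)\sqrt t.\qquad∎$$

Ordered data are not exchangeable, and we use anticoncentration instead. A *block* is a set of consecutive steps, and its *norm* is the Euclidean norm of its magnitudes.

**Lemma 5.3.** *For ordered data, consider a block of norm at most $\sigma$, and let $X$ be the value of the two-grid walk at its start. If $\Pr[|X|\le s]\le\alpha s/\sigma$ for all $s\ge2\sigma$, then the block contains a biased step with probability at most $C\alpha$.*

*Proof.* By Lemma 3.2, the walk must come within $\sigma$ of zero. Given $X$, this has probability at most $C\sigma^2/X^2$ by Lemma 5.1 and Chebyshev's inequality. The total probability is therefore at most $C\sum_{l\ge1}4^{-l}\Pr[|X|\le2^l\sigma]\le C\alpha$. ∎

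Fix an integer $L\ge1$. Let $F(t)$ be the supremum of $\mathbb EN_t$ over all $Y_0\in\mathbb G$ and all ordered data with $a_k\le2^L$. The function $F$ is nondecreasing, and $F(t)\le t$.

For ordered data, $b_k$ is known at time $k-1$. So, given that a block of $m$ such steps contains a biased step, it contains at most $F(m)$ of them on average.

**Lemma 5.4.** *There is an absolute constant $K_0$ such that, for all integers $K\ge K_0$ and $m\ge1$,*

$$F(Km)\le\max\big\{K^{11}\sqrt{KmL},\ C\sqrt{KL}\,F(m)\big\}.$$

*Proof.* Put $t=Km$ and $F=F(t)$, and assume $F>K^{11}\sqrt{tL}$. Fix a starting point and magnitudes, and let $\theta_k=\Pr[b_k\ne0]$, so that $\sum_k\theta_k\le F$.

*Step 1: large steps are seldom biased.* With $A=F/K^5\ge1$, we claim that

$$\sum_{k:\,a_k>A}\theta_k\le CF/K^3. \tag{5.1}$$

By (3.1), (3.3) and Doob's inequality, $\mathbb E\max_{k\le t}|E_k|\le2\sqrt t+F\le3F$. Let $\tau$ be the first $k$ with $|E_k|>K^3F$, or infinity if there is none. Then $\Pr[\tau\le t]\le3/K^3$. By the Markov property, the expected number of biased steps after $\tau$ is at most $3F/K^3$.

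A biased step $k\le\tau$ with $a_k>A$ has

$$|Y_0+z_{k-1}|\le a_k+K^3F\le2K^8a_k.$$

By Lemma 4.3 this has probability at most $CK^8r_k^{-1/2}$, where $r_k$ is the rank of $a_k$ among the magnitudes exceeding $A$. By (4.1), these probabilities sum to at most $CK^8\sqrt{tL}\le CF/K^3$. This proves (5.1).

*Step 2: low frequencies are barely affected by rounding.* Let $0\le\xi\le K^2/F$. Put $\varphi_k=\mathbb E\cos\xi Y_k$, $c_k=|\cos\xi a_k|$, and $s_k=|\sin\xi a_k|$. Averaging over $\epsilon_k$ gives

$$\varphi_k=\mathbb E\big[\cos(\xi(Y_{k-1}+b_k))\cos(\xi d_k)\big].$$

By (3.3) and Taylor's theorem, $|\cos\xi d_k-\cos\xi a_k|\le\xi s_k+\xi^2/2$. At a biased step, $|Y_{k-1}|<a_k$ and $|b_k|\le\min\{a_k,1\}$. So removing $b_k$ changes the first cosine by at most $\xi\min\{1,2\xi a_k\}$. Thus

$$|\varphi_k|\le c_k|\varphi_{k-1}|+\xi s_k+\xi^2/2+\theta_k\,\xi\min\{1,2\xi a_k\}.$$

The sum $\sum_{j\le k}s_j^2\prod_{j<l\le k}c_l^2$ telescopes to at most $1$. By the Cauchy–Schwarz inequality, $\sum_{j\le k}s_j\prod_{j<l\le k}c_l\le\sqrt t$. Unrolling the recursion and using (5.1), we get

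$$|\varphi_k|\le\prod_{j\le k}c_j+\xi\sqrt t+\frac{\xi^2t}2+2\xi^2AF+\frac{C\xi F}{K^3}\le\prod_{j\le k}c_j+\frac CK. \tag{5.2}$$

*Step 3: blocks.* Split the steps into $K$ blocks of length $m$, with norms $\sigma_i$. By Lemma 5.1, the blocks with $\sigma_i\le F/K^2$ together contribute at most $CF/K$ to $\mathbb EN_t$.

The other norms lie in $[\sqrt t,2^L\sqrt t]$. Let $r_i\le K$ be their ranks. By (5.2) and Lemma 4.4, the value $X$ at the start of such a block satisfies

$$\Pr[|X|\le s]\le\frac{Cs}{\sigma_i\sqrt{r_i}},\qquad s\ge2\sigma_i,$$

where we have absorbed the term $C/K$. Lemma 5.3 and (4.1) now give

$$\mathbb EN_t\le CF/K+C\sqrt{KL}\,F(m).$$

Take the supremum over starting points and magnitudes. For large enough $K_0$, the first term is at most $F/2$ and can be moved to the left. ∎

For $n\ge3$ and a sufficiently large absolute constant $C_0$, define

$$\psi(n)=\exp\big(C_0\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}.$$

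**Lemma 5.5.** *Let $n\ge3$ and $t\le n$. For ordered data with $a_k\le2^p$ and every $Y_0$,*

$$\mathbb EN_t\le C\big(\sqrt p+\psi(n)\big)\sqrt t.$$

*Proof.* Since $N_t\le\sqrt{nt}$, we may assume that $n$ exceeds any given absolute constant. Take $L=\lceil\log_2n\rceil$ and $K=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$. Induction with Lemma 5.4 gives $F(K^j)\le K^{11}(C\sqrt L)^jK^{j/2}$. Hence, for $m\le n$,

$$F(m)\le K^{12}(C\sqrt L)^{1+\ln n/\ln K}\sqrt m\le e^{C\sqrt{\ln n\ln\ln n}}\sqrt m. \tag{5.3}$$

Call step $k$ *giant* if $a_k>n$. Because $|E_{k-1}|\le n$, a biased giant step has $|Y_0+z_{k-1}|\le2a_k$. By Lemma 4.3 and (4.1), giant steps contribute at most $C\sqrt{tp}$ to $\mathbb EN_t$.

The other steps form maximal blocks, with lengths $m_i$ and norms $\sigma_i\le n^{3/2}$. Let $\pi_i$ be the probability that block $i$ contains a biased step. For $s\ge n$, the inequality $|Y_k|\le s$ implies $|Y_0+z_k|\le2s$. There are two cases.

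- If $\sigma_i\le n$, we use the fact that at least $i-1$ giant steps precede the block. Lemmas 4.3 and 5.3 with $\sigma=n$ give $\pi_i\le C/\sqrt i$.
- If $\sigma_i>n$, let $r_i$ be its rank among such norms. Lemma 4.4 with $\eta=0$ and Lemma 5.3 give $\pi_i\le C/\sqrt{r_i}$.

By (4.1), $\sum_i\pi_i^2\le C\ln^2n$. By (5.3) and the Cauchy–Schwarz inequality, the blocks contribute at most $\sum_i\pi_iF(m_i)\le C\psi(n)\sqrt t$. ∎

We now return to the computed sum, which may pass many powers of two. Put

$$\Phi=\begin{cases}1&\text{for shuffled data,}\\ \sqrt p+\psi(n)&\text{for ordered data with }n\ge3.\end{cases}$$

**Lemma 5.6.** *For $0\le l<l+m\le n$, the biases of the computed sum satisfy*

$$\mathbb E\Big[\sum_{k=l+1}^{l+m}|b_k|\ \Big|\ \mathcal F_l\Big]\le C\Phi\sqrt m\,u\,\big(|\hat z_l|+\|x\|_2\big).$$

*Proof.* Condition on $\mathcal F_l$. Put $\tau_0=l$ and $v_i=|\hat z_{\tau_i}|$. While $\tau_i<l+m$, let $\tau_{i+1}$ be the first $k>\tau_i$ at which

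$$a_k>v_i/8,\qquad\text{or}\qquad|\hat z_k-\hat z_{\tau_i}|>v_i/8,\qquad\text{or}\qquad k=l+m.$$

This divides the steps into *episodes* $i=0,\dots,I$. Whether episode $i$ exists is known at time $\tau_i$. Let $t_i$ be its length, $Q_i$ the sum of its $a_k^2$, and $G_i=|\hat z_{\tau_{i+1}}-\hat z_{\tau_i}|$. Write $\mathbb E_i$ for expectation given $\mathcal F_{\tau_i}$, and put $\mu_i=\mathbb E_it_i\ge1$.

We claim that

$$\mathbb E_iG_i^2\le C\,\mathbb E_iQ_i,\qquad \mathbb E_i[\text{number of biased steps in episode } i]\le C\Phi\sqrt{\mu_i}. \tag{5.4}$$

If $v_i=0$, all steps of the episode except the last have $a_k=0$, and (5.4) is clear. Otherwise assume by symmetry that $\hat z_{\tau_i}>0$. Choose a power of two $w\in[5v_i/8,3v_i/2]$, so that $[3v_i/4,5v_i/4]\subset[w/2,2w]$.

Run a two-grid walk from $(v_i-w)/(uw)$ with the remaining signs and the magnitudes $\min\{a_k,v_i/8\}/(uw)\le2^p$. These data are again shuffled or ordered. By (2.2), during the first $t_i-1$ steps this walk equals $(\hat z_k-w)/(uw)$ and has the same biased steps. Lemma 5.1, together with (3.2) for the last step, gives the first part of (5.4).

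For the second part, cut this walk into pieces of $t=\lceil\mu_i\rceil$ steps. The episode enters piece $j\ge0$ exactly when $t_i>jt$, and this is known when the piece starts. The expected number of pieces entered is at most $1+\mu_i/t\le2$. By Lemma 5.2 or 5.5, each piece has at most $C\Phi\sqrt t$ biased steps in conditional expectation. Adding one for the last step proves (5.4).

For $i<I$, the stopping rule gives $v_i^2\le64(Q_i+G_i^2)$. If $I\ge1$, then also $v_I\le\frac98v_{I-1}+2\sqrt{Q_{I-1}}$. Since $\sum_iQ_i\le\|x\|_2^2$, (5.4) yields

$$\mathbb E\sum_{i\le I}v_i^2\le C\big(v_0^2+\|x\|_2^2\big).$$

In episode $i$, (3.2) gives $|b_k|\le u(\frac98v_i+a_k)$. Therefore

$$\mathbb E\sum_k|b_k|\le C\Phi u\,\mathbb E\sum_{i\le I}v_i\sqrt{\mu_i}+u\sqrt m\,\|x\|_2 .$$

The Cauchy–Schwarz inequality and $\mathbb E\sum_{i\le I}\mu_i=m$ complete the proof. ∎

**Theorem 5.7.** *Let $p\ge2$, $0<\delta<1$, and $\lambda=\sqrt{2\ln(2/\delta)}$. In the arithmetic of Section 2, with probability at least $1-\delta$,*

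$$\max_{k\le n}|\hat z_k-z_k|\le C\,\Phi\,\lambda\sqrt n\,u\,\min\{\|x\|_1,\ \lambda\|x\|_2\}, \tag{5.5}$$

*where $\Phi=1$ for shuffled data, and $\Phi=\sqrt p+\psi(n)$ for ordered data with $n\ge3$.*

*Proof.* Assume $x\ne0$, and let $H=\min\{2\|x\|_1,48\lambda\|x\|_2\}\ge\|x\|_2$. Replacing $\delta$ by $\delta/3$ at most doubles $\lambda$. Given the magnitudes, Lemma 4.1 shows that $D_n^*\le4\lambda\|x\|_2$ except with probability $\delta/3$. In that case $\max_k|\hat z_k|\le H$ by Lemma 3.1.

Let $\chi_k$ be the indicator that $|\hat z_j|\le H$ for all $j<k$. It suffices to bound the two sums in (3.1) with the factors $\chi_k$ inserted. The martingale $\sum_k\chi_k\epsilon_k(d_k-a_k)$ has increments at most $2uH$. Its maximal absolute value is thus at most $4\lambda\sqrt n\,uH$, except with probability $\delta/3$.

It remains to bound the sum of the terms $\beta_k=\chi_k|b_k|\le2uH$. If $\lambda^2\ge n$, this sum is at most $2\lambda\sqrt n\,uH$. Otherwise split the steps into at most $2\lambda^2$ windows of length at most $m=\lceil n/\lambda^2\rceil$. We use the standard restarting argument of Khas'minskii.

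By Lemma 5.6, there is a number $B=C\Phi\sqrt m\,uH\ge2uH$ that bounds the conditional expected sum of the remaining $\beta_k$ in a window, from any stopping time. So this remainder exceeds $2B$ with conditional probability at most $1/2$.

Let $X$ be the sum over one window. When its partial sum first exceeds $3jB$, it is at most $(3j+1)B$. By induction, $X>3jB$ has probability at most $2^{-j}$, given the past before the window. Hence

$$\mathbb E\big[e^{X/(12B)}\mid\text{past}\big]\le\sum_{j\ge0}2^{-j}e^{(j+1)/4}\le4.$$

Multiplying over the windows and applying Markov's inequality gives

$$\sum_k\beta_k\le12B\big(2\lambda^2\ln4+\ln(3/\delta)\big)\le C\Phi\lambda\sqrt n\,uH,$$

except with probability $\delta/3$. The three failure probabilities add up to $\delta$. ∎

**Corollary 5.8.** *Let $x_1,\dots,x_n$ be independent samples from a distribution that is symmetric about zero. Then (5.5) holds with $\Phi=1$ and probability at least $1-\delta$. In particular, if $|x_k|\le C_x$, then with this probability*

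$$|\hat z_n-z_n|\le C\lambda^2C_x\,nu .$$

*Proof.* Given the unordered list of magnitudes, the data are shuffled. ∎

On the same event, the backward error $|\hat z_n-z_n|/\|x\|_1$ is at most $C\lambda^2u\,\sqrt n\|x\|_2/\|x\|_1$. For a distribution with finite nonzero variance, $\sqrt n\|x\|_2/\|x\|_1$ converges almost surely to a constant, so this bound does not grow with $n$. This covers the normally distributed data in [15].

## 6. Examples

We test the bounds on inputs whose errors can be analyzed directly.

For shuffled data, the order $\sqrt n\,u$ is attained. Take $2\le n\le1/u$ and the magnitudes $1,u/4,\dots,u/4$, so that $\|x\|_1\le5/4$. Once the large entry has arrived, $|\hat z_k|\ge3/4$ and every later summand is lost. The lost summands have independent signs, so $\mathbb E|M_n|\ge c\sqrt n\,u$.

For ordered data, increasing magnitudes can make the sum straddle the same power of two on many scales in turn.

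**Theorem 6.1.** *Let $L,m\ge1$ be integers with $8(m+1)^L\le2^p$, and let $n=Lm+1$. There are ordered data with magnitudes in $\mathbb F$ and $\|x\|_1\le5/4$ such that*

$$\mathbb E|\hat z_n-z_n|\ge\frac{uL\sqrt m}{14}.$$

*Proof.* Let $a_1=1$. For $g=1,\dots,L$, append a group of $m$ magnitudes equal to $(q_g+\frac14)u$, where $q_g=2(m+1)^{g-1}-1$ is odd. These magnitudes lie in $\mathbb F$ and sum to at most $1/4$.

By symmetry, condition on $\epsilon_1=1$. Consider the two-grid walk from $0$ with magnitudes $q_g+\frac14$. A step in group $g$ moves it by $q_g$ or $q_g+1$. So $|Y|\le q_g-1$ at the start of group $g$, and all values, before and after rounding, are at most $2^p/4$ in modulus. By (2.2), the computed sum is $1+uY$.

Fix a group and write $q=q_g$. A downward step has length $q+1$ only if it starts at a positive value, and then the upward step also has length $q+1$. Hence every bias is nonnegative.

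Suppose the group starts at $y\ge0$. Then $y$ is even and $y<q$. Checking one step in each direction shows that the position is always

$$y+sq+\max\{s,0\},$$

where $s$ is the sum of the signs used so far in the group. Every step taken from $s=0$ has bias $1/2$. If $S_m$ is a sum of $m$ fair signs, the expected number of these steps is $\mathbb E|S_m|$. By Hölder's inequality and $\mathbb ES_m^4\le3m^2$, this is at least $\sqrt{m/3}$.

The first group starts at $0$. Every group starts above $-q$, which is the position with $y=0$ and $s=-1$. By monotonicity, the group ends at a nonnegative value whenever its signs have a positive sum. This has probability at least $1/4$.

So each group has expected total bias at least $\frac18\sqrt{m/3}$. By (3.1),

$$\mathbb E[M_n\mid\epsilon_1=1]\ge\frac{uL}8\sqrt{\frac m3}\ge\frac{uL\sqrt m}{14}.\qquad∎$$

With $m=1$ and $n=p-2$, the expected error is at least $(n-1)u/14$, which is the order of the deterministic worst case. If a fixed multiple of (1.1) held for all $\delta$, integration would give an expected error $O(\sqrt n\,u)$. So no such bound holds for all ordered data and all precisions.

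**Corollary 6.2.** *Let $\mathcal E(n,p)$ be the supremum of $\mathbb E|\hat z_n-z_n|/(u\|x\|_2)$ over nonzero ordered data with magnitudes in $\mathbb F$. For $3\le n\le2^{p-3}$,*

$$c\,\min\Big\{n,\sqrt{\frac{np}{\ln n}}\Big\}\le\mathcal E(n,p)\le C\min\big\{n,\ \sqrt{np}+\sqrt n\,\psi(n)\big\}.$$

*Thus $\mathcal E(n,p)=\min\{n,\sqrt{np}\}\,n^{o(1)}$ as $n\to\infty$, uniformly in this range.*

*Proof.* For the lower bound, apply Theorem 6.1 with

$$L=\min\{n-1,\lfloor(p-3)/\log_2n\rfloor\},\qquad m=\lfloor(n-1)/L\rfloor,$$

and append zeros. Here $L\sqrt m\ge\sqrt{L(n-1)/2}$ and $L\ge c\min\{n,p/\ln n\}$.

The upper bound $Cn$ follows from $|M_n|\le u\sum_k(|\hat z_{k-1}|+a_k)$, Lemma 3.1, and Doob's inequality. The other upper bound follows by integrating (5.5) over $\delta$. ∎

## 7. Conclusion and Future Work

For shuffled data with random signs, round to nearest with ties to even satisfies a $\sqrt n\,u$ bound in every dimension and precision, although its roundoffs need not be mean independent. For a prescribed order the exponent $1/2$ survives, but the number of significand bits enters the bound. We do not know whether $\psi(n)$ can be removed from Theorem 5.7.

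**Issues.** Our constants are not optimized, so the bounds establish growth rates and are not intended as practical error estimates. We also recover only the normwise form (1.1) of the bounds in [15], and not their dependence on the individual prefixes of $x$.

Two hypotheses are essential, as examples with large $n\le1/(8u)$ show.

- **Ties must not be rounded away from zero.** Under that rule, shuffle the magnitudes $3/4,u/2,\dots,u/2$. Every addition after the large entry errs by $u/2$ in the same direction.
- **Symmetry cannot be weakened to zero mean in (5.5).** Let each $x_k$ independently equal $\pm3/4$ with probability $1/(2n)$ each. Otherwise let it equal $3u/4$ or $-u/4$, with conditional probabilities $1/4$ and $3/4$. With probability bounded away from zero, there is exactly one large entry and it lies in the first half. Every later addition then errs by $+u/4$.

In both examples, with probability bounded away from zero, the error has order $nu$ while $\|x\|_1\le1$.
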